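# Collusion in Auction-Based Combinatorial Multi-Armed Bandits: The Cost of Group Strategyproofness

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an auction-based combinatorial multi-armed bandit, a player with budget B hires K of N arms per round, knowing neither their costs nor their mean rewards. With known means, the critical-payment auction is group strategyproof: without side payments, no joint misreport benefits every member of a coalition. We determine the cost of keeping this property while learning, for fixed N > K, costs in [1, H], and means at least μ > 0. If coalitions know the reward distributions and the mechanism's public random seed, the minimax regret against that auction is $\widetilde\Theta(B^{3/4})$. Our mechanism is exactly truthful, and every coalition has a member whose expected gain is at most 1/B. Conversely, every truthful mechanism with regret $o(B^{3/4})$ lets some coalition gain Ω(B) per member. If coalitions can commit before seeing the seed, or while uncertain about the means, linear regret is unavoidable. Without a seed and for K = 1, the best attainable fraction of the price-capped auction's reward tends to 1/2 as H grows, provided $\mu\le H^{-1/2}$. If coalitions may also hold any common prior over the means, the best fraction is Θ(1/ln ln H) for all fixed N > K, provided μ ≤ 1/H.**

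***Index Terms*—Combinatorial multi-armed bandits, auction mechanism, collusion, group strategyproofness, minimax regret.**

## I. Introduction

A crowdsensing platform that hires workers must learn their quality from the work they deliver and their costs from the bids they submit. Gao et al. [1] formulated this as the auction-based combinatorial multi-armed bandit (ACMAB) problem. Their algorithm, AUCB, ranks the arms by optimistic reward per unit of bid, hires the best $K$, and makes critical payments until the budget is spent.

The incentive guarantees of AUCB and of other bandit auctions [2]–[7] concern one arm at a time. Workers, however, can talk to each other. When the mean rewards are known, the critical-payment auction has a standard defense against this. It is (weakly) *group strategyproof*: in any joint misreport, some participant gains nothing. A cartel therefore needs side payments or a lottery to reward all of its members.

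Learning supplies that lottery. Take $K=1$ and two arms with equal means and cost 1, and let the player estimate the means and then run the auction. Under truthful bids, both arms earn $o(B)$. If both bid 2, sampling noise chooses the winner, who keeps about half of the budget. Each arm now expects about $B/4$. No money changes hands between them, although the mechanism is truthful for every realization of the rewards. AUCB has the same scale invariance: a common markup leaves its rankings unchanged and multiplies its uncapped payments.

We ask whether any learning mechanism can prevent such agreements, and at what cost. The obstruction is continuity. As the means vary, the role of the losing arm passes from one arm to another. A mechanism with finitely many samples must make this handover gradually, and during the handover every competitor expects some work. The player can choose where the handovers occur, but cannot remove them.

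Our contributions are listed below. Throughout, $N>K$ is fixed, costs lie in $[1,H]$, and means lie in $[\mu,1]$. A coalition agrees on one bid vector, makes no side payments, and compares expected payoffs.

- **A mechanism.** We design the Certified Rounding Auction (CRA), which publishes one random number before bidding. It is exactly truthful, individually rational and budget feasible, and has regret $O(B^{3/4}\ln^{1/4}B)$. For every seed and all reward distributions, every coalition has a member who gains at most $1/B$ (Theorems 1–3).
- **A matching lower bound.** Regret $\Omega(B^{3/4})$ is necessary for every truthful mechanism, even if coalitions may gain a small constant times $B$. Truthfulness alone permits $\widetilde O(B^{2/3})$. The lower bound becomes $\Omega(B)$ if there is no public seed, or if coalitions may hold a prior over the means (Theorem 4).
- **The cost of having no seed.** A clock auction with the same $1/B$ guarantee earns a fraction approaching $1/(K+1)$ of the benchmark. For $K=1$ and the benchmark with payments capped at $H$, the fraction $1/2$ is optimal as $H\to\infty$ with $\mu\le H^{-1/2}$ (Theorems 5 and 6).
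- **The cost of uncertain coalitions.** With no seed and arbitrary common priors, the optimal fraction is $\Theta(1/\ln\ln H)$ when $\mu\le1/H$ (Theorems 7 and 8).

Section II reviews earlier work, and Section III states the problem. Section IV presents CRA. Section V analyzes it and proves the lower bound. Section VI treats mechanisms without a seed, and Section VII concludes.

## II. Related Work

One line of work studies truthful bandit auctions. For deterministic pay-per-click mechanisms that are truthful for every realization, the optimal regret over $T$ rounds is $\widetilde\Theta(T^{2/3})$ [2], [3]. Biswas et al. [4] apply separated exploration under a budget. Randomization gives $\widetilde O(\sqrt T)$ welfare regret [5], recently also for adversarial rewards [6]. Chen, Feng and Zhao [7] prove a tradeoff for procurement with frozen payments. A term $T^{3/4}$ appears there too, but it measures a single seller's gain within that class. These results concern unilateral deviations.

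A second line studies collusion when the values to the auctioneer are known. McAfee and McMillan [8] show how a cartel without transfers can use random tie-breaking as its lottery. Clock auctions are weakly group strategyproof [9], [10], a property also sought in budgeted procurement [11]. Lemma 5 below adapts the first-deviator argument of [9], [10]. Our purchases during the clock follow Ausubel's clinching idea [12].

Our tools also have precedents in learning. Randomly shifted grids are a basic device of replicable estimation [13], and sampling until an estimate clears a random threshold appears in [14]. Topological obstructions have been used in replicability [15] and in multi-player bandits without communication [16].

The closest works are those of Goldberg and Hartline [17] and Braverman et al. [18]. The former uses random rounding to make auctions resist coalitions with high probability. The latter exhibits collusive approximate equilibria among arms that can withhold rewards. Our setting differs in three ways: 1) the quantity being rounded is learned from paid samples; 2) the arms control only their bids, which they submit once; 3) we obtain matching bounds on the regret caused by resisting coalitions. We know of no earlier minimax regret bound for group strategyproof bandit mechanisms.

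## III. Model & Problem

### A. Model

There are $N$ arms, and $1\le K<N$. Arm $i$ yields independent, identically distributed rewards in $[0,1]$ with unknown mean $r_i\in[\mu,1]$, where $\mu\in(0,1)$ is known. Rewards are independent across arms. Each pull costs arm $i$ a private amount $c_i\in[1,H]$, where $H>1$. The arm submits one bid $b_i\in[1,H]$ at the start.

In each round, the player pulls exactly $K$ distinct arms and observes their rewards. It may stop at any time. Its total payment must never exceed $B\ge2$.

A mechanism may publish a random *seed* before bidding, independently of the instance. It may also use private randomness. A mechanism whose seed is constant is *seedless*.

Fix the seed and the reward distributions. Let $x_i(b)$ and $P_i(b)$ be the expected number of pulls and the expected total payment of arm $i$ under bids $b$. Define

$$u_i(b;c_i)=P_i(b)-c_ix_i(b),\qquad U_i(c)=u_i(c;c_i).$$

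TABLE I. Major notation.

| Symbol | Meaning |
|---|---|
| $N,K,B$ | number of arms, arms per round, budget |
| $H,\mu$ | largest possible cost, smallest possible mean |
| $r_i,c_i,b_i$ | mean, cost and bid of arm $i$ |
| $x_i,u_i,U_i$ | expected pulls, payoff, and truthful payoff |
| $\lambda$ | the $(K+1)$-th largest ratio $r_i/c_i$ |
| $\gamma$ | tolerated gain of a coalition member |

### B. Problem Formulation

***Definition 1:*** [*Individual Rationality*] Every pull is paid at least the arm's bid, and no arm is charged.

We require this of all mechanisms. In particular, every run has at most $B$ pulls.

***Definition 2:*** [*Group Strategyproofness*] A mechanism is *$\gamma$-GSP* if the following holds for every seed and all reward distributions. For every cost vector $c$, nonempty coalition $S$, and bid vector $b$ that agrees with $c$ outside $S$, some $i\in S$ satisfies

$$u_i(b;c_i)\le U_i(c)+\gamma. \tag{1}$$

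It is *$\gamma$-truthful* if this holds whenever $|S|=1$, and *truthful* if it is 0-truthful.

***Definition 3:*** [*Prior Robustness*] A mechanism is *prior-robust $\gamma$-GSP* if Definition 2 holds with payoffs averaged over any finitely supported prior on the reward distributions, common to all arms.

These notions correspond to what a coalition knows when it commits. In Definition 2 it knows the seed and the distributions. If it commits before the seed is drawn, the seed acts as private randomness, and the seedless notion applies. Definition 3 also lets it be uncertain about the means.

Our benchmark is the critical-payment auction with known means. That auction selects the $K$ arms of largest ratio and pays winner $i$ the price $r_i/\lambda$. Every unit of budget therefore buys reward $\lambda$.

***Definition 4:*** [*Regret*] The regret under truthful bids is

$$R(B)=\sup\big(B\lambda-\mathbb E[\text{total reward}]\big). \tag{2}$$

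The supremum is over costs and reward distributions, and the expectation includes the seed.

In the notation of [1, Eq. (28)], $B\lambda=BR^*/C^\star$. The regret in [1] is stated against $BR^*/C^*$, where winners receive only their costs. However, the last step of [1, Eq. (38)] drops the difference between these two quantities, which is generally linear in $B$. We use the one that the auction attains.

## IV. Algorithm Design

### A. Basic Idea

For positive weights $w$, let $\mathcal A(w)$ be the following auction. Rank the arms by $w_i/b_i$, breaking ties by index. Select the first $K$, and let $\lambda_w(b)$ be the next ratio. Pay each winner

$$p_i=\min\{w_i/\lambda_w(b),\,H\} \tag{3}$$

per round, for as many rounds as the remaining budget allows. This is the payment rule of [1] with fixed weights.

For fixed $w$, every coalition has a member who does not gain. If $w$ consists of empirical means, that member changes with the samples, and all members can gain on average. We therefore round the means to a grid, and start the auction only after each rounded value has been statistically certified. With high probability, the samples then affect how long the auction lasts, but not its weights.

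Certification is expensive when a mean lies near a grid point, and it may consume the entire budget. The seed shifts the grid to make this unlikely. A grid of width $\delta$ loses about $\delta B$ through rounding and about $\sqrt B/\delta$ through certification. These balance at $B^{3/4}$.

### B. Detailed Algorithm

Set

$$L=\ln(2NB^2),\qquad \delta=\sqrt{8N\mu}\,(KHL/B)^{1/4}.$$

**Algorithm 1** Certified Rounding Auction (CRA)

1. Draw $s$ uniformly from $[0,1)$. Publish the grid $\Gamma=\{(k+s)\delta:k\in\mathbb Z\}$ and collect the bids.
2. For $i=1,\dots,N$, repeat Steps 3–5 until $w_i$ is set.
3. If less than $KH$ of the budget remains, terminate.
4. Pull arm $i$ and the next $K-1$ arms in cyclic order, paying each $H$. Record only the reward of arm $i$.
5. Let $\bar r_i$ be the average of its $n$ recorded rewards. If $[\bar r_i-\sqrt{L/n},\ \bar r_i+\sqrt{L/n}]$ contains no point of $\Gamma$, let $w_i$ be the first point of $\Gamma$ above this interval.
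6. Once all weights are set, run $\mathcal A(w)$ with the remaining budget.

Steps 2–5 form the exploration phase. They do not use the bids, and every weight they produce is positive.

## V. Performance Analysis

### A. Upper Bound on Regret

Draw the potential exploration samples in advance. Let $\mathcal E$ be the event that $|\bar r_i-r_i|\le\sqrt{L/n}$ for all $i$ and all $n\le B$. Hoeffding's inequality gives

$$\mathbb P(\mathcal E^c)\le2NBe^{-2L}\le B^{-2}. \tag{4}$$

On $\mathcal E$, any weight $w_i$ that is set equals the first grid point above $r_i$.

***Lemma 1:*** The amount $X$ spent on exploration satisfies

$$\mathbb E[X\mathbf 1_{\mathcal E}]\le NKH+8N\sqrt{KHLB}/\delta.$$

*Proof:* The distance $d_i$ from $r_i$ to $\Gamma$ is uniform on $[0,\delta/2]$. On $\mathcal E$, arm $i$ is certified once $2\sqrt{L/n}<d_i$. There are at most $T=B/(KH)$ exploration rounds, so arm $i$ uses at most $1+\min\{T,4L/d_i^2\}$ of them. Moreover,

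$$\mathbb E\min\{T,4L/d_i^2\}\le\frac2\delta\int_0^\infty\min\{T,4L/z^2\}\,dz=\frac{8\sqrt{LT}}\delta.$$

Multiply by the cost $KH$ of a round and sum over the arms. ■

***Theorem 1:*** The regret of CRA satisfies

$$R(B)\le6\sqrt{N/\mu}\,(KHL)^{1/4}B^{3/4}+(N+1)KH+1.$$

*Proof:* Suppose that $\mathcal E$ holds and exploration finishes. Then $r_i\le w_i\le(1+\delta/\mu)r_i$, so $\lambda_w(c)\ge\lambda$. By (3), each winner has $r_i/p_i\ge\lambda/(1+\delta/\mu)$. The auction leaves less than $KH$ unspent. Its conditional expected reward is thus at least

$$\lambda(B-X-KH)/(1+\delta/\mu).$$

If exploration does not finish, this expression is negative, so it is still a lower bound on the reward. Since $\lambda\le1$,

$$R(B)\le B\,\mathbb P(\mathcal E^c)+\mathbb E[X\mathbf 1_{\mathcal E}]+KH+B\delta/\mu.$$

Substitute (4), Lemma 1 and the value of $\delta$. ■

### B. Truthfulness and Group Strategyproofness

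We need the known group strategyproofness of $\mathcal A(w)$ in a form that does not depend on the budget.

***Lemma 2:*** Fix $w$, costs $c$, a coalition $S$, and bids $b$ agreeing with $c$ outside $S$. There is a member of $S$ who does not gain in $\mathcal A(w)$ for any value of the budget.

*Proof:* Truthful payoffs are nonnegative. If some member loses under $b$, choose that member.

Otherwise, all $N-K$ losers under $b$ bid truthfully. The best ratio among any $N-K$ truthful arms is at least $\lambda_w(c)$, so $\lambda_w(b)\ge\lambda_w(c)$. If some member $i$ loses under $c$, then $c_i\ge w_i/\lambda_w(c)\ge w_i/\lambda_w(b)$. Its price under $b$ is at most its cost, and we choose it.

In the remaining case, all members win under both $b$ and $c$. The losers in both cases are the $N-K$ lowest-ranked nonmembers. The winners and prices then coincide, and nobody gains. ■

***Theorem 2:*** CRA is truthful for every seed and every realization of the rewards. It is also $(1/B)$-GSP.

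*Proof:* Exploration, its payments, the weights and the remaining budget do not depend on the bids. Lemma 2 with $|S|=1$ therefore gives truthfulness.

Now fix the seed, the distributions, $c$, $S$ and $b$. Let $w_i^*$ be the first grid point above $r_i$, and choose the member given by Lemma 2 for $w^*$. This choice does not depend on the samples. On $\mathcal E$, the mechanism either stops during exploration or runs $\mathcal A(w^*)$, so this member does not gain. Outside $\mathcal E$ it gains at most $B$. By (4), its expected gain is at most $1/B$. ■

### C. Individual Rationality and Computational Efficiency

***Theorem 3:*** CRA is individually rational, never exceeds the budget, and uses $O(B+N\ln N)$ arithmetic operations.

*Proof:* Exploration pays $H\ge b_i$. A winner has $w_i/b_i\ge\lambda_w(b)$, so (3) is at least $b_i$. Both phases run only affordable rounds. There are at most $B$ pulls, each needing constant work, and one sort. ■

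### D. Lower Bound on Regret

The following argument applies to all mechanisms, including those whose exploration depends on the bids. Consider a mechanism that is $\gamma$-GSP and $\gamma_1$-truthful. Constants in this subsection may depend on $K$, $H$ and $\mu$. Put

$$a=\frac{1+\mu}2,\quad h=\frac{1+H}2,\quad m=\frac B{4hK},\quad W_0=(h-1)m,\quad R'=\frac H\mu R(B).$$

Fix a constant $\delta_0>0$ with $a(1-\delta_0)\ge\mu$ and $h(1-\delta_0)\ge1$. The parameter $\delta\in(0,\delta_0]$ will be chosen later.

**Instances.** Call arms $1,\dots,K+1$ the *main* arms. All other arms have cost $H$. For $\theta\in[-\delta,\delta]$, rewards are Bernoulli with means

$$r_1=a(1-\max\{\theta,0\}),\qquad r_2=a(1-\max\{-\theta,0\}),\qquad r_i=a\quad(i>2).$$

We use four cost profiles. In $c$, all main arms have cost 1. In $b$, they all have cost $h$. For $i=1,2$, the profile $b^i$ is obtained from $b$ by lowering the cost of arm $i$ to $h(1-\delta)$.

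Set $\rho=a$ for the profile $c$, and $\rho=a/h$ for the other three. No arm has a ratio above $\rho$. For a fixed seed, define the *waste* at a truthfully reported profile $z$ by

$$W(z,\theta)=B-\frac1\rho\sum_ir_ix_i=\Big(B-\sum_iP_i\Big)+\sum_iU_i+\sum_i\Big(z_i-\frac{r_i}\rho\Big)x_i. \tag{5}$$

Every term on the right is nonnegative. Let $Z(\theta)=W(b,\theta)+W(c,\theta)$.

At $b$ and $c$, all main arms have ratio at least $(1-\delta)\rho$. At $(b^1,\delta)$ and $(b^2,-\delta)$, they all have ratio exactly $\rho$. Hence $R'\ge0$, and averaging over the seed gives

$$\mathbb E Z(\theta)\le2\delta B+2R',\qquad \mathbb E W(b^1,\delta)\le R',\qquad \mathbb E W(b^2,-\delta)\le R'. \tag{6}$$

Call a seed *accurate* if $x_1(b,\delta)<m$ and $x_2(b,-\delta)<m$. Under such a seed, the slightly worse arm receives little work at each endpoint.

***Lemma 3:*** Either $R'+\gamma_1\ge\delta m/4$, or the seed is accurate with probability at least $1/2$.

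*Proof:* At $(b^1,\delta)$, arm 1 can bid $h$ and earn at least $\delta h\,x_1(b,\delta)$. By (5) and $\gamma_1$-truthfulness,

$$\delta\,x_1(b,\delta)\le W(b^1,\delta)+\gamma_1.$$

The symmetric bound holds for arm 2 at $-\delta$. By (6) and Markov's inequality, the seed is inaccurate with probability at most $2(R'+\gamma_1)/(\delta m)$. ■

The next lemma shows that accuracy forces a costly handover.

***Lemma 4:*** Let $\gamma\le W_0/4$. For every accurate seed, some $\theta^*\in[-\delta,\delta]$ has $Z(\theta^*)\ge W_0/2$. If the mechanism is prior-robust $\gamma$-GSP, then also $Z(\delta)+Z(-\delta)\ge W_0/2$.

*Proof:* Consider any $\theta$ with $W(b,\theta)\le W_0$. At $(b,\theta)$, let $\tau$ be the expected number of rounds and $j$ the expected number of pulls of non-main arms. The two expressions in (5) give, respectively,

$$\tau\ge\frac{B-W_0}{hK}\ge3m,\qquad j\le\frac{W_0}{H-h}=m.$$

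The main arms receive $K\tau-j$ pulls in total, and each receives at most $\tau$. So any two distinct main arms $i,l$ satisfy

$$x_i(b,\theta)+x_l(b,\theta)\ge K\tau-j-(K-1)\tau\ge2m. \tag{7}$$

For the first claim, we may assume $W(b,\theta)\le W_0$ for all $\theta$. A run uses at most $B$ Bernoulli samples, so $x_i(b,\theta)$ is continuous in $\theta$. The sets

$$E_i=\{\theta:x_i(b,\theta)<m\},\qquad i=1,\dots,K+1,$$

are therefore relatively open, and they are pairwise disjoint by (7). Accuracy makes $E_1$ and $E_2$ nonempty. Since an interval is connected, some $\theta^*$ lies in none of these sets.

At $\theta^*$, let the true costs be $c$ and let the main arms jointly report $b$. Each earns at least $(h-1)m=W_0$. By (1), some main arm has $U_i(c)\ge W_0-\gamma$. Then (5) gives $Z(\theta^*)\ge W_0/2$.

For the second claim, we may assume $W(b,\pm\delta)\le W_0$. By accuracy and (7), every main arm has $x_i\ge m$ at one or both endpoints. Under the uniform prior on the endpoints, the same joint report earns each main arm at least $W_0/2$. Some main arm must thus have average truthful payoff at least $W_0/4$. Hence $W(c,\delta)+W(c,-\delta)\ge W_0/2$. ■

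***Theorem 4:*** For all $N>K\ge1$, $H>1$ and $\mu\in(0,1)$, there is $\kappa=\kappa(K,H,\mu)>0$ such that the following holds for all large $B$. If a mechanism is $\gamma_1$-truthful and $\kappa B$-GSP, then

$$R(B)+\gamma_1\ge\kappa B^{3/4}.$$

If in addition it is seedless, or is prior-robust $\kappa B$-GSP, then $R(B)+\gamma_1\ge\kappa B$.

*Proof:* Take $\kappa$ small enough that Lemma 4 applies.

We first show that a handover cannot be narrow. Fix the seed and the bids. All means lie in $[\mu,a]$, so the Kullback–Leibler divergence between one sample under $\theta$ and one under $\theta'$ is at most $(\theta-\theta')^2/(\mu(1-a))$. A run has at most $B$ samples. By the chain rule and Pinsker's inequality [19], the two laws of the run are within total variation distance $O(\sqrt B\,|\theta-\theta'|)$. The total reward lies in $[0,B]$, so the first expression in (5) yields

$$|Z(\theta)-Z(\theta')|\le C B^{3/2}|\theta-\theta'|$$

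for a constant $C$.

Since $W_0$ is a constant multiple of $B$, Lemma 4 gives a constant $\kappa_1>0$ with the following property. For every accurate seed, $Z\ge W_0/4$ on a subinterval of length $\kappa_1B^{-1/2}$, provided $\delta\ge\kappa_1B^{-1/2}$.

Suppose the seed is accurate with probability at least $1/2$. Average $Z\ge0$ over the seed and a uniform $\theta\in[-\delta,\delta]$, and apply (6):

$$2\delta B+2R'\ \ge\ \frac12\cdot\frac{W_0}4\cdot\frac{\kappa_1B^{-1/2}}{2\delta}\ =\ \frac{\kappa_2\sqrt B}\delta,$$

where $\kappa_2>0$ does not depend on $\delta$ or $B$. Choose $\delta=\frac12\sqrt{\kappa_2}\,B^{-1/4}$, which is admissible for large $B$. The right side is then $4\delta B$, so $R'\ge\delta B$. If instead the seed is accurate with probability below $1/2$, Lemma 3 gives $R'+\gamma_1\ge\delta m/4$. Both bounds are $\Omega(B^{3/4})$.

For the linear bounds, choose the constant $\delta=\min\{\delta_0,W_0/(32B)\}$. The first alternative of Lemma 3 is now linear in $B$, so assume the second.

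- For a seedless mechanism, $Z$ is deterministic, and (6) applies at $\theta^*$. Thus $W_0/2\le2\delta B+2R'$.
- For a prior-robust mechanism, average the second claim of Lemma 4 over the seed. Then (6) gives $W_0/4\le4\delta B+4R'$.

In both cases $R'\ge W_0/32$. ■

Theorems 1, 2 and 4 show that the minimax regret of truthful $(1/B)$-GSP mechanisms is $B^{3/4}$, up to a factor $O(\ln^{1/4}B)$. By comparison, running $\mathcal A(w)$ on the averages of about $B^{2/3}$ samples per arm is truthful and has regret $\widetilde O(B^{2/3})$, by the standard argument of [2]–[4].

## VI. Mechanisms Without a Public Seed

By Theorem 4, seedless mechanisms lose a constant fraction of the benchmark. We now study how much they can keep. The constants in $O(\ln B)$ terms may depend on all parameters other than $B$.

### A. Clock Auctions

Both mechanisms below first explore to a given accuracy $\eta$. They record $\lceil L/(\mu\eta)^2\rceil$ samples of each arm as in Step 4 of CRA, and clip the averages to $[\mu,1]$ to obtain estimates $\hat r_i$. By Hoeffding's inequality, with probability at least $1-B^{-2}$,

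$$|\ln\hat r_i-\ln r_i|\le\eta\quad\text{for all }i. \tag{8}$$

The remaining budget is $B'=B-O(\ln B)$. If exploration is unaffordable, the mechanisms do nothing.

Fix prices $H=\pi_0>\dots>\pi_M$, where only $\pi_M$ is below 1. Every arm starts *active* at price $\pi_0$. For $1\le k\le M$, the *query* $(i,k)$ tests whether $b_i\le\pi_k$. If so, the arm's price becomes $\pi_k$. Otherwise the arm leaves permanently.

A *clock auction* processes the queries in a sequence of blocks that does not depend on the bids. Each block contains at most one query per arm, and each arm's queries occur in increasing order of $k$. Between blocks, it may stop or buy pulls from active arms at their current prices. These decisions depend on the bids only through the answers so far. Every clock auction is individually rational.

***Lemma 5:*** Fix a total order on the queries, costs $c$, a coalition $S$, and bids $b$ agreeing with $c$ outside $S$. There is a member of $S$ who does not gain in any clock auction whose blocks are successive intervals of that order.

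*Proof:* If $b$ and $c$ answer all queries alike, choose any member. Otherwise, let $(i,k)$ be the first query on which they differ, so that $i\in S$. Purchases before its block are the same under $b$ and $c$.

If $c_i\le\pi_k<b_i$, the lying arm earns nothing afterward, while the truthful arm earns a nonnegative amount. If $b_i\le\pi_k<c_i$, the truthful arm earns nothing afterward, while every later price of the lying arm is below its cost. In neither case does $i$ gain. ■

### B. Coalitions That Know the Distributions

The Staggered Clock Auction (SCA) places queries in one block when their order is statistically uncertain. If a block could leave fewer than $K$ active arms, SCA first makes a purchase as insurance. Small fixed offsets ensure that this happens at most $K$ times.

Fix $\epsilon\in(0,1)$. In this subsection, put $\delta=\epsilon/3$, $\pi_k=He^{-k\delta}$, $Q=NM$, and

$$\xi=\frac{\delta}{8(2Q+1)^{2K+2}},\qquad\eta=\frac\xi{2Q(K+1)}.$$

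Choose offsets $o_{i,k}\in[0,\delta/2]$ with the following property.

**(O)** Every signed sum of the offsets of between 1 and $2K+2$ distinct queries is at distance more than $\xi$ from $\delta\mathbb Z$.

Such offsets exist. For independent uniform offsets, each of the at most $(2Q+1)^{2K+2}$ sums fails with probability at most $4\xi/\delta$. One successful choice is fixed for all instances.

**Algorithm 2** Staggered Clock Auction (SCA)

1. Explore to accuracy $\eta$. Give query $(i,k)$ the time $t_{i,k}=\ln\hat r_i-\ln\pi_k+o_{i,k}$.
2. Sort the queries by time, and start a new block at every gap larger than $2\eta$.
3. Before processing a block, count the active arms that have no query in it. If there are fewer than $K$, call the block *insured*, and spend up to $B'/(K+1)$ on the $K$ active arms of lowest index.
4. Process the block. If more than $K$ arms remain, return to Step 3. If exactly $K$ remain, spend up to $B'/(K+1)$ on them and stop. If fewer remain, stop.

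A block spans time at most $2\eta Q=\xi/(K+1)<\delta/2$. Successive queries of one arm are at least $\delta/2$ apart, so SCA is a clock auction for every $\hat r$.

For $K=1$, we also consider the benchmark

$$V^+=B\max\{\lambda,\ \max_ir_i/H\}.$$

Up to rounding the number of rounds, this is the reward of $\mathcal A(r)$ including the cap in (3).

***Theorem 5:*** SCA is seedless, truthful, individually rational, budget feasible and $(1/B)$-GSP. Its expected reward is at least

$$\frac{1-\epsilon}{K+1}B\lambda-O(\ln B).$$

For $K=1$, it is at least $\frac{1-\epsilon}2V^+-O(\ln B)$. The constant in the additive term is exponential in $K$.

*Proof: Budget.* It suffices to show that at most $K$ blocks are insured. Take a set $T$ of $K+1$ arms that are active just before the last insured block. Every insured block contains queries of at least two arms of $T$. For each such block, draw an edge between two of these arms.

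If there are more than $K$ edges, they contain a cycle of length at most $K+1$, possibly a pair of parallel edges. Traverse the cycle, and add up the differences between the two query times on each edge. The total has absolute value at most $\xi$. The terms $\ln\hat r_i$ cancel, and the price terms give a multiple of $\delta$. The rest is a signed sum of the offsets of at most $2K+2$ distinct queries. This contradicts (O).

*Incentives.* Lemma 5 with $|S|=1$ gives truthfulness for each $\hat r$. For coalitions, order the queries by the times computed from the true means, breaking ties by index. Under (8), each time differs from its true value by at most $\eta$. The blocks are then successive intervals of this one order. Lemma 5 supplies a fixed member who does not gain whenever (8) holds. Its expected gain is at most $B\cdot B^{-2}$.

*Reward.* Assume (8), and let $t$ be the first time in the last processed block. At least $N-K$ arms have left by the end of this block, so one of them, say $l$, has $r_l/c_l\ge\lambda$. It refused some $\pi_k<c_l$. Hence

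$$\ln\lambda\le\ln(r_l/\pi_k)\le t+\delta/2+\eta. \tag{9}$$

An arm $i$ that is active just before or just after this block has its next query at time at least $t$. Its current price $p_i$ therefore satisfies

$$\ln(r_i/p_i)\ge t-3\delta/2-\eta. \tag{10}$$

Together these give $r_i/p_i\ge e^{-3\delta}\lambda\ge(1-\epsilon)\lambda$. If exactly $K$ arms remain, a purchase follows the block. If fewer remain, the block was insured. In either case, at least $B'/(K+1)-KH$ is spent at this rate or better.

Finally, let $K=1$ and consider an arm of largest mean. If it has left, the derivation of (9) also bounds $\ln(\max_ir_i/H)$, and (10) applies as before. Otherwise it is the sole survivor and is hired at a price of at most $H$. ■

***Theorem 6:*** Let $K=1$ and $\mu\le H^{-1/2}$. If a seedless $\gamma$-GSP mechanism earns at least $\alpha V^+$ in expectation on every instance, then

$$\alpha\le\frac12+\frac1{2\sqrt H}+\frac{3\gamma}{2B}.$$

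*Proof:* Put $q=H^{-1/2}$ and use Bernoulli rewards. Arms other than 1 and 2 have mean $q$ and cost $H$. Move $(r_1,r_2)$ along the two segments from $(q,1)$ to $(1,1)$ to $(1,q)$. At each point, take true costs $c_i=r_i/q\in[1,qH]$ for $i=1,2$. Let $b=(H,\dots,H)$, and let $g_i=u_i(b;c_i)-U_i(c)$ be the gain of arm $i$ from the joint report $b$.

At $c$, both arms have ratio $q$ and no arm has a larger one. The reward is thus at most $q(B-U_1(c)-U_2(c))$, while $V^+\ge qB$. So

$$U_1(c)+U_2(c)\le(1-\alpha)B.$$

At $b$, we have $V^+=B/H$. Let $I\subseteq\{1,2\}$ contain every arm of mean above $q$, and put $Y=H\sum_{i\in I}x_i(b)$. The guarantee at $b$ gives $\alpha B\le Y+q(B-Y)$. Also $\sum_{i\in I}u_i(b;c_i)\ge(1-q)Y$. Therefore

$$\sum_{i\in I}g_i\ge\Delta:=(2\alpha-1-q)B. \tag{11}$$

Suppose that $\Delta>3\gamma$. By (1) and (11), at every point one gain is at most $\gamma$ and the other is at least $\Delta-\gamma$. At $(q,1)$ we may take $I=\{2\}$, so $g_1\le\gamma$ there.

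On the first segment, only $r_1$ and $c_1$ vary. Define

$$\bar g_1=u_1(b;c_1)-\sup_{z\in[1,H]} u_1\big((z,c_{-1});c_1\big).$$

A run has at most $B$ pulls and bounded payoffs. Coupling the samples shows that the payoffs above are Lipschitz in $(r_1,c_1)$, uniformly in $z$. Hence $\bar g_1$ is continuous.

By $\gamma$-truthfulness, $g_1-\gamma\le\bar g_1\le g_1$. So $\bar g_1$ never enters the nonempty interval $(\gamma,\Delta-2\gamma)$, and it stays at most $\gamma$ along the segment. At $(1,1)$ this gives $g_1\le2\gamma<\Delta-\gamma$, and hence $g_1\le\gamma$.

The symmetric argument on the second segment gives $g_2\le\gamma$ at $(1,1)$. This contradicts (11), so $\Delta\le3\gamma$. ■

### C. Coalitions That Hold a Prior

To resist every prior, we use a query order that does not depend on the rewards. Let $H\ge16$ and $\pi_k=H2^{-k}$, so that $M=\lfloor\log_2H\rfloor+1$. *Level* $k$ consists of the queries $(1,k),\dots,(N,k)$, processed one at a time.

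A *checkpoint* is the start of a level or the moment just after an arm leaves, provided that at least $K$ arms are active. At a checkpoint in level $k$, the *leader* is the active arm with the largest estimate, and $v=\hat r_{\rm leader}/\pi_{k-1}$. An arm $i$ that leaves in level $k$ receives the score $v_i=\hat r_i/\pi_{k-1}$. Let $f$ be the largest score so far, initially 0. Put $J=N(2\log_2M+1)$.

**Algorithm 3** Fixed-Order Clock Auction (FCA)

1. Explore to accuracy $\eta=\ln2$, and then process levels $1,\dots,M$.
2. At each checkpoint, spend up to $B'/(2(M+N))$ on the leader and $K-1$ other active arms.
3. If $f/M\le v\le Mf$, spend up to a further $B'/(2J)$ on the same arms.

***Theorem 7:*** For $H\ge16$, FCA is seedless, individually rational, budget feasible and prior-robust 0-GSP. Its expected reward is at least

$$\frac{B\lambda}{32KJ}-O(\ln B),\qquad\text{where }J=O(N\ln\ln H).$$

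*Proof:* The member supplied by Lemma 5 does not depend on the rewards. It therefore does not gain under any prior.

There are at most $M+N$ checkpoints. Between successive departures, $f$ is fixed and $v$ doubles from one checkpoint to the next. Step 3 thus runs at most $J$ times, and the budget is respected.

Assume (8). Every score satisfies $v_i\ge r_i/(4c_i)$, and every purchase earns at least $v/(2K)$ per unit spent. Among $K+1$ arms of largest ratio, let $i$ and $j$ be the first two to leave, in that order. At least $K$ arms are active until $j$ leaves. At the last checkpoint before it leaves,

$$v\ge v_j\ge\lambda/4,\qquad f\ge v_i\ge\lambda/4.$$

If Step 3 runs there, it earns at least $\lambda B'/(16KJ)$, up to an additive constant from rounding.

Otherwise, $\max\{v,f\}\ge M\lambda/4$. At the last checkpoint before the arm with score $f$ left, the value of $v$ was at least $f$. So some checkpoint has $v\ge M\lambda/4$. Up to rounding, Step 2 there earns at least

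$$\frac{M\lambda}{8K}\cdot\frac{B'}{2(M+N)}\ge\frac{\lambda B'}{32KJ}.\qquad\blacksquare$$

***Theorem 8:*** Let $N>K$, let $H$ be sufficiently large in terms of $K$, and let $\mu\le1/H$. Suppose that a seedless mechanism is prior-robust $(B/H)$-GSP and earns at least $\alpha B\lambda$ in expectation on every instance. Then

$$\alpha<100/\log_2\log_2H.$$

*Proof:* It suffices to rule out $\alpha=100/\log_2\log_2H$. Put

$$D=\lceil12/\alpha\rceil,\qquad\beta=\alpha4^{-D}/4,\qquad n=\lfloor\log_2H/(4D)\rfloor.$$

For large $H$, we have $K2^DH^{-1/2}\le\alpha/4$, $2D\le H$ and $1/H\le\beta/8$.

*Instances.* Use Bernoulli rewards and the uniform prior on two states. In state 1, $(r_1,r_2)=(1,2^{-D})$. In state 2, these means are exchanged. All other arms have mean $H^{-3/4}$. Of those, $K-1$ have cost 1 and the rest have cost $H$. For $0\le j<n$, *box* $j$ consists of the profiles

$$(c_1,c_2)=2^{jD}H^{3/4}(2^k,2^l),\qquad1\le k,l\le D.$$

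Write $y_i=c_ix_i(c)/B$.

*Each box has a profile at which both arms expect work.* Consider state 1, and let $\rho=r_2/c_2\ge2^{-D}/H$. Arm 1 has ratio between $\rho$ and $4^D\rho$. The $K-1$ arms of cost 1 also have ratio at least $\rho$, so $\lambda\ge\rho$.

Every round costs at least $H^{3/4}$. The arms other than 1 and 2 thus contribute reward at most $KBH^{-3/2}\le\alpha B\rho/4$. The guarantee implies

$$4^Dy_1+y_2\ge3\alpha/4. \tag{12}$$

Arm 2 can report $c_2$ when its cost is $c_2/2$, so

$$U_2(c_1,c_2/2)\ge U_2(c_1,c_2)+By_2/2-B/H.$$

Fix $c_1$ and sum over the $D$ values of $c_2$ in the box. Since $0\le U_2\le B$, we get $\sum y_2\le3$. Fewer than $6/\alpha\le D/2$ of these profiles have $y_2>\alpha/2$. By (12), more than half of the box has $y_1\ge\beta$ in state 1.

By symmetry, more than half of the box has $y_2\ge\beta$ in state 2. Choose a profile $c^j$ with both properties. The prior averages of $y_1$ and $y_2$ at $c^j$ are both at least $\beta/2$.

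*There cannot be many such profiles.* Let $\bar U_i$ denote the truthful payoff averaged over the prior. For $j<j'$, each of the first two costs in $c^{j'}$ is at least twice the corresponding cost in $c^j$. If arms 1 and 2 have costs $c^j$ and report $c^{j'}$, arm $i$ therefore expects at least $\bar U_i(c^{j'})+\beta B/4$. Prior robustness gives an $i\in\{1,2\}$ with

$$\bar U_i(c^j)\ge\bar U_i(c^{j'})+\beta B/8.$$

The $n$ points $(\bar U_1(c^j),\bar U_2(c^j))/B$ of the unit square are thus pairwise at least $\beta/8$ apart in the maximum norm. Hence

$$n\le(1+8/\beta)^2=O(16^D/\alpha^2)=O\big((\log H)^{0.48}(\log\log H)^2\big).$$

But $n=\Omega(\log H/\log\log H)$, a contradiction for large $H$. ■

## VII. Conclusion

Sampling noise lets a cartel share its profit without side payments, so group strategyproofness, which is free when the means are known, becomes costly under learning. For fixed $N$, $K$, $H$ and $\mu$, and coalitions that know the seed and the distributions, the optimal regret is $\widetilde\Theta(B^{3/4})$. If coalitions may lack either piece of knowledge, it is linear. For large cost ranges and small enough $\mu$, a seedless mechanism with $K=1$ can keep one half of the capped benchmark and asymptotically no more. Against arbitrary common priors, a seedless mechanism can keep only a $\Theta(1/\ln\ln H)$ fraction of $B\lambda$.

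Three questions remain open: the optimal dependence on $N$ and $K$, the exact seedless fraction for $K\ge2$, and whether sublinear regret is possible with $\gamma=0$ in place of $\gamma=1/B$.

## References

[1] G. Gao, H. Huang, M. Xiao, J. Wu, Y.-E. Sun, and S. Zhang, "Auction-based combinatorial multi-armed bandit mechanisms with strategic arms," in *IEEE INFOCOM*, 2021.

[2] M. Babaioff, Y. Sharma, and A. Slivkins, "Characterizing truthful multi-armed bandit mechanisms," *SIAM Journal on Computing*, vol. 43, no. 1, 2014.

[3] N. R. Devanur and S. M. Kakade, "The price of truthfulness for pay-per-click auctions," in *ACM EC*, 2009.

[4] A. Biswas, S. Jain, D. Mandal, and Y. Narahari, "A truthful budget feasible multi-armed bandit mechanism for crowdsourcing time critical tasks," in *AAMAS*, 2015.

[5] M. Babaioff, R. D. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," *Journal of the ACM*, vol. 62, no. 2, 2015.

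[6] H. Hu and D. Simchi-Levi, "Optimal ex-post monotone allocation in adversarial multi-armed bandits," arXiv:2612.32604, 2026.

[7] Y. Chen, S. Feng, and S. Zhao, "Contextual procurement auctions with bandit learning," arXiv:2607.05813, 2026.

[8] R. P. McAfee and J. McMillan, "Bidding rings," *American Economic Review*, vol. 82, no. 3, 1992.

[9] P. Milgrom and I. Segal, "Clock auctions and radio spectrum reallocation," *Journal of Political Economy*, vol. 128, no. 1, 2020.

[10] S. Li, "Obviously strategy-proof mechanisms," *American Economic Review*, vol. 107, no. 11, 2017.

[11] E. Balkanski, P. Garimidi, V. Gkatzelis, D. Schoepflin, and X. Tan, "Deterministic budget-feasible clock auctions," in *ACM-SIAM SODA*, 2022.

[12] L. M. Ausubel, "An efficient ascending-bid auction for multiple objects," *American Economic Review*, vol. 94, no. 5, 2004.

[13] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *ACM STOC*, 2022.

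[14] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye, "Replicability in high dimensional statistics," in *IEEE FOCS*, 2024.

[15] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran, "List and certificate complexities in replicable learning," in *NeurIPS*, 2023.

[16] A. Liu and M. Sellke, "The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication," in *COLT*, 2022.

[17] A. V. Goldberg and J. D. Hartline, "Collusion-resistant mechanisms for single-parameter agents," in *ACM-SIAM SODA*, 2005.

[18] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg, "Multi-armed bandit problems with strategic arms," in *COLT*, 2019.

[19] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
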